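# Task Grouping That Survives Every Reweighting Needs $K^{1-o(1)}$ Groups in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task schedulers split tasks into groups so that the gradients summed in one step do not cancel. Loss weights are often chosen afterwards by another method, so the guarantee should hold for every nonnegative weighting. The known guarantee for graph coloring does, but it becomes vacuous as groups grow. We ask how much better any grouping rule can be. Call a group *$c$-stable* if every nonnegative combination of its gradients keeps a fraction $c$ of the squared norm it would have if they were orthogonal. For every fixed $c\in(0,1)$, we prove that $K$ gradients need $K^{1-o(1)}$ stable groups in the worst case. The hard gradients are nearly orthogonal, so their conflict graph is empty at any fixed threshold. In the other direction, any $K$ gradients contain a stable group of size $\exp(\Omega_c(\sqrt{\log K}))$, while the pairwise guarantee may certify none larger than $O(\log^3K)$. The results are asymptotic in $K$ and concern exact gradients at one refresh of the schedule.

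## 1 Introduction

In multi-task learning (MTL), the gradients of different tasks act on the same parameters and can cancel. Patapati and Noronha [1] address this with the scheduler SON-GOKU. It joins two tasks when their gradient cosine is below $-\tau$, colors the resulting graph, and activates one color class per step. They show that a color class $S$ satisfies

$$\Big\|\sum_{x\in S}w_xg_x\Big\|^2\ \ge\ \big(1-\tau(|S|-1)\big)\sum_{x\in S}w_x^2\|g_x\|^2 . \tag{1}$$

The conflict graph does not depend on the positive weights $w_x$, so (1) holds for all weights at once. This matters because the scheduler is meant to be combined with methods that reweight the active tasks.

However, (1) says nothing once $|S|\ge1+1/\tau$. Lowering $\tau$ permits larger groups but adds edges. One might hope that a better analysis, or a rule that looks beyond pairs, would give a short schedule with a constant in place of $1-\tau(|S|-1)$. Two facts support this hope. In fixed dimension, a bounded number of narrow spherical caps gives such a schedule. For nearly orthogonal gradients, no pair stands in the way.

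We show that the hope fails almost as badly as possible. The contributions are these:

- For every fixed $c\in(0,1)$, we construct $K$ nearly orthogonal gradients whose $c$-stable groups all have size $K^{O(1/\sqrt{\log\log K})}$. The worst-case number of groups therefore has exponent exactly $1$.
- The obstruction also applies to methods that look for a direction harming no active task. In any group, all but $K^{o(1)}$ tasks can obtain less than a $\sqrt c$ fraction of their own best progress from such a direction.
- For fixed $c$, stable groups of size $\exp(\Omega_c(\sqrt{\log K}))$ always exist. In the worst case, (1) certifies only size $O(\log^3K)$.

## 2 Related Work

We draw on three lines of work: (1) *task grouping*, (2) *vector coloring*, and (3) *restricted invertibility*.

Task grouping methods form groups from measured affinities, either for separate networks [2] or for sequential updates [1, 3]. Within a step, GradNorm [4], MGDA [5] and PCGrad [6] produce nonnegative combinations of the task gradients. Stability is a bound, uniform over such combinations, on the gradient diversity of Yin et al. [7]. The closest earlier guarantee is (1).

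A pair of tasks is $c$-stable exactly when it is not an edge at threshold $1-c$. Vector-colorable graphs of polynomial chromatic number [8, 9] therefore give polynomial lower bounds on the number of stable groups. These are the strongest earlier bounds we know, and they cannot reach exponent $1$. For an integer $k\ge3$ and $\tau\ge1/(k-1)$, the conflict graph is vector $k$-colorable, so Karger, Motwani and Sudan [8] color it with $\tilde O(K^{1-3/(k+1)})$ colors. Our lower bound needs no conflicting pair.

Bourgain and Tzafriri [10] show that $K$ unit vectors with Gram matrix $\Gamma$ contain $\Omega(K/\|\Gamma\|)$ vectors that are stable for all *real* weights. See [11] for refinements and [12] for the partition version. Our question is the analogue for nonnegative weights, with no assumption on $\|\Gamma\|$. Rank alone is then no obstruction.

Several of our tools are borrowed. Alon and Szegedy [13] used random tensor products to force a configuration inside every small subset. We also use the Sauer–Shelah lemma, the trace bound on rank (see [14]), and caps as in [8].

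## 3 Problem Setup

### 3.1 Data and Notation

There are $K$ tasks with nonzero shared-parameter gradients $g_x$. We take $\|g_x\|=1$, since positive scalings can be absorbed into the weights. The conflict graph $G_\tau$ joins $x$ and $y$ when $\langle g_x,g_y\rangle<-\tau$. A group is *$\tau$-compatible* if it contains no edge.

**Stable Groups.** A group $S$ is *$c$-stable* if

$$\Big\|\sum_{x\in S}w_xg_x\Big\|^2\ge c\sum_{x\in S}w_x^2\qquad\text{for all }w\ge0 .$$

Suppose the normalized gradients are estimated with independent noise of equal variance. Then stability says that every weighting keeps a fraction $c$ of the single-task signal-to-noise ratio.

**Free and Blocked Tasks.** A task $x\in S$ is *$c$-free in $S$* if some $u$ with $\|u\|\le1$ satisfies

$$\langle u,g_x\rangle\ge\sqrt c\qquad\text{and}\qquad\langle u,g_y\rangle\ge0\ \text{ for all }y\in S.$$

Otherwise $x$ is *blocked*. To first order, a step along $-u$ helps $x$ and harms no member of $S$. A free task stays free in every subgroup containing it. In a $c$-stable group every task is $c$-free (Lemma 1, Supp. Materials Section A).

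### 3.2 Goal

Let $\chi_c(K)$ be the least integer such that any $K$ unit vectors, in any dimension, can be partitioned into that many $c$-stable groups. We want the growth rate of $\chi_c(K)$.

## 4 Proposed Approach

We build the hard gradients in three stages: (1) placing the tasks on a tree, (2) giving each task a random signature at every level, and (3) combining the signatures by tensor products and rotations.

### 4.1 Placing Tasks on a Tree

Given $\varepsilon,c\in(0,1)$, set

$$k=\lceil38/\varepsilon\rceil,\quad L=k^2,\quad B=\lceil K^{1/L}\rceil,\quad m=B^k,\quad \Lambda=\lceil2^{10}(\ln K)/c\rceil .$$

Identify the tasks with $K$ distinct words in $[B]^L$, ordered lexicographically. Write $x_{\le j}$ for the $j$-prefix of $x$. For $1\le j\le L$, define dimensions by

$$P_1=1,\quad d_j=\Lambda^4P_j,\quad P_{j+1}=\Lambda d_jP_j,\qquad Q_L=P_{L+1},\quad Q_{j-1}=\Lambda d_jQ_j .$$

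The ambient dimension is $d=Q_0=\Lambda^{10(2^L-1)}$. For every $j$ we have $d=\Lambda d_jP_jQ_j$.

### 4.2 Assigning Random Signatures

At level $j$, fix unit vectors $v_j(1),\dots,v_j(\Lambda m)\in\mathbb R^{d_j}$ from the well-spread family of Lemma 2. Each task has $\Lambda$ *slots* at this level. Slot $\alpha$ of task $x$ receives a uniform *label* $a_j(x,\alpha)\in[\Lambda m]$ and a uniform sign $\sigma_j(x,\alpha)$. The signature of $x$ is the unit vector

$$h_j(x)=\Lambda^{-1/2}\bigoplus_{\alpha=1}^{\Lambda}\sigma_j(x,\alpha)\,v_j(a_j(x,\alpha)).$$

### 4.3 Combining the Levels

For every word $\pi$ of length $j\in[L]$, draw a Haar orthogonal matrix $U_\pi$ on $\mathbb R^{Q_j}$. Put $U_\emptyset=I$. All random choices are independent. Define

$$q_L(x)=U_xe_1,\qquad q_{j-1}(x)=U_{x_{\le j-1}}\big(h_j(x)\otimes q_j(x)\big),\qquad g_x=q_0(x).$$

Informally, tasks that share a label in one slot can cancel each other in that slot, while their other slots average out. A group can escape this at one level by agreeing on a label, which gives it a common direction. Such agreement is so unlikely that a group can afford it at only $O(k)$ of the $k^2$ levels. The rotations stop it from protecting earlier levels, and the growth of $d_j$ stops it from protecting later ones. At the remaining levels a stable group can hardly branch, so it must be small.

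## 5 Theoretical Analysis

This section states the guarantees and explains them. Full proofs are in Supp. Materials Sections A–D.

### 5.1 Cancellation in Every Large Group

**Theorem 1.** *Let $\varepsilon,c\in(0,1)$ and $C_\varepsilon=2^{4000/\varepsilon^2}$. Suppose $K\ge16$ and $\ln K\ge C_\varepsilon\ln((\ln K)/c)$. Then there are $K$ unit vectors, in dimension at most $((\ln K)/c)^{C_\varepsilon}$, such that:*

*(a) $|\langle g_x,g_y\rangle|\le(c/\ln K)^2$ for all $x\ne y$;*

*(b) in every group, fewer than $K^\varepsilon$ tasks are $c$-free.*

*In particular, every $c$-stable group has fewer than $K^\varepsilon$ tasks.*

At any threshold $\tau\ge(c/\ln K)^2$, coloring puts all these tasks in one group. Yet a schedule of stable groups needs more than $K^{1-\varepsilon}$ steps to visit them all.

For fixed $\varepsilon$ and $c$, the dimension is polylogarithmic in $K$. For fixed $\varepsilon$ and large $K$, the theorem also allows $c=K^{-1/(2C_\varepsilon)}$. Thus cancellation by a polynomial factor can be unavoidable in every group of size $K^\varepsilon$.

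### 5.2 Stable Groups Beyond the Pairwise Guarantee

**Theorem 2.** *Let $c\in(0,1)$ and $\gamma=(1-c)/20$. Suppose an integer $s\ge1/\gamma$ satisfies*

$$\gamma^2\ln K>6\ln s+\frac{20\ln^2s}{\ln(1+\gamma^2/c)} .$$

*Then any $K$ unit vectors contain a $c$-stable group of size $s$.*

For fixed $c$ this gives $s=\exp(\Omega_c(\sqrt{\ln K}))$. For $c=K^{-\delta}$, with $\delta\in(0,1]$ fixed and $K$ large, it gives $s=K^{\Omega(\sqrt\delta)}$. No choice of threshold in (1) achieves this.

**Proposition 1.** *For every large $K$ there are $K$ unit vectors such that, for every $\tau\ge0$, each $\tau$-compatible group $S$ with $\tau(|S|-1)\le1$ has $O(\log^3K)$ tasks.*

### 5.3 The Worst-Case Number of Groups

**Corollary 1.** *For every fixed $c\in(0,1)$, as $K\to\infty$,*

$$K^{1-O(1/\sqrt{\log\log K})}\ \le\ \chi_c(K)\ \le\ K\,e^{-\Omega_c(\sqrt{\log K})}.$$

*Proof.* For the lower bound, apply Theorem 1 with $\varepsilon$ defined by $C_\varepsilon=\sqrt{\ln K}$. For the upper bound, remove groups given by Theorem 2 until fewer than $\sqrt K$ tasks remain, and make those singletons. ∎

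## 6 Results and Discussion

**Order of Weighting and Grouping.** The difficulty comes from choosing the groups before the weights. For one fixed $w$, keep each task independently with probability $p=1-c$. Then

$$\mathbb E\Big\|\sum_{x\in S}w_xg_x\Big\|^2\ge p(1-p)\|w\|_2^2=c\,\mathbb E\sum_{x\in S}w_x^2 .$$

So random groups of linear size meet the inequality in expectation. A scheduler that wants large groups in the worst case must know the weights, restrict them, or assume more about the gradients.

**Scope.** The constants in Theorem 1 are very large, and it predicts nothing at benchmark sizes. It allows arbitrary nonnegative weights and does not describe a training trajectory. Theorem 2 is an existence result. We determine the exponent of $\chi_c(K)$, but the lower-order factors in Corollary 1 do not match.

## 7 Conclusion

For any fixed stability constant, grouping can save an unbounded factor over updating tasks one at a time. In the worst case that factor is only $K^{o(1)}$, even when the conflict graph is empty. It remains open where the factor lies between $\exp(\Omega(\sqrt{\log K}))$ and $K^{O(1/\sqrt{\log\log K})}$.

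# Supplementary Materials

## A Preliminaries

We use the following standard facts.

- A uniform unit vector $v\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle z,v\rangle}\le e^{\|z\|^2/(2n)}$.
- The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$ and a $\frac14$-net of size at most $9^n$. These estimate vector norms and operator norms, respectively, within a factor $2$.
- Half-spaces in $\mathbb R^n$ cut out at most $(N+1)^{n+1}$ subsets of $N$ points (Sauer–Shelah).
- Every real square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$.

**Lemma 1.** *Every task of a $c$-stable group $S$ is $c$-free in $S$.*

*Proof.* Let $u$ be the shortest vector in $g_x+\operatorname{cone}\{g_y:y\in S\}$. Stability gives $\|u\|\ge\sqrt c$. Optimality gives $\langle u,g_y\rangle\ge0$ for all $y\in S$, and $\langle u,g_x-u\rangle\ge0$. Hence $u/\|u\|$ is a witness. ∎

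**Lemma 2.** *For $K\ge200$ and $n\ge1$, there are unit vectors $v_1,\dots,v_K\in\mathbb R^n$ such that:*

*(a) $\sum_{i\in I}v_iv_i^\top\preceq16(|I|/n)\ln K\cdot\mathrm{Id}$ whenever $n$ divides $|I|$;*

*(b) $|\langle v_i,v_j\rangle|\le\sqrt{6(\ln K)/n}$ for $i\ne j$.*

*Proof.* Choose the vectors independently and uniformly. Part (b) fails with probability at most $\binom K2\cdot2K^{-3}\le1/K$.

For (a) it suffices to treat $|I|=n$. For fixed unit vectors $z$ and $\lambda$, the sum $\sum_{i\in I}\lambda_i\langle z,v_i\rangle$ exceeds $2\sqrt{\ln K}$ with probability at most $K^{-2n}$. Take a union bound over $I$ and over $z,\lambda$ in $\frac14$-nets. Except with probability $(81/K)^n$, every matrix with columns $(v_i)_{i\in I}$ has norm at most $4\sqrt{\ln K}$. The two failure probabilities sum to less than $1$. ∎

## B Proof of Theorem 1

### B.1 Parameters and Local Form

The hypothesis gives $\ln K\ge C_\varepsilon$, and hence $\Lambda\le((\ln K)/c)^2$. Since $k\le39/\varepsilon$, we have $100k^32^{k^2}\le C_\varepsilon$. It follows that $5L\ln d\le(\ln K)/k$, and that $d$ obeys the stated bound. We also have $B\le K^{2/L}$. In summary,

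$$d^{5L}\le m,\qquad \Lambda m\le K\le m^k,\qquad B^{19k}\le K^\varepsilon,\qquad c\Lambda\ge2^{10}\ln K. \tag{2}$$

Fix a level $j$ and drop it from the notation for labels, signs and dictionary vectors. Unroll the recursion of Section 4.3. After an isometry that depends only on their common prefix, tasks with the same $(j-1)$-prefix have gradients

$$g_y=\Lambda^{-1/2}\bigoplus_{\alpha}\sigma(y,\alpha)\,v(a(y,\alpha))\otimes\xi_y,\qquad \xi_y=p_y\otimes q_j(y). \tag{3}$$

Here $p_y=h_1(y)\otimes\dots\otimes h_{j-1}(y)$. The unit vector $\xi_y$ lies in $\mathbb R^n$, where $n=P_jQ_j\le d$. It does not depend on the labels or signs of level $j$.

For tasks with distinct $j$-prefixes, the vectors $q_j(y)$ involve distinct rotations $U_{y_{\le j}}$. They are therefore independent and uniform on the sphere, even given all labels and signs.

If $x$ and $y$ first differ at letter $j$, then $|\langle g_x,g_y\rangle|\le|\langle q_j(x),q_j(y)\rangle|$. As in Lemma 2(b), with probability at least $1-1/K$ all these quantities are at most $\sqrt{6(\ln K)/Q_L}\le\Lambda^{-2}$. This gives part (a).

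### B.2 Slots with Distinct Labels Average Out

**Lemma 3.** *With probability at least $1-1/K$, the following holds for every level $j$ and slot $\beta$. Let $Y$ be any set of tasks with distinct $j$-prefixes and distinct labels in slot $\beta$. Then, for every $z$, fewer than $d/\Lambda$ tasks $y\in Y$ satisfy*

$$|\langle z,v(a(y,\beta))\otimes\xi_y\rangle|>\frac{16\ln K}{\sqrt{d_jQ_j}}\,\|z\| .$$

*Proof.* Condition on all labels and signs. Put $N=d/\Lambda=d_jP_jQ_j$, and fix such a set $Y$ of size $N$. Write $b_y=v(a(y,\beta))\otimes p_y$. Since $p_yp_y^\top\preceq\mathrm{Id}$, Lemma 2(a) gives

$$\sum_{y\in Y}b_yb_y^\top\preceq16(N/d_j)\ln K\cdot\mathrm{Id}.$$

View a unit vector $z\in\mathbb R^N$ as a $d_jP_j\times Q_j$ matrix $Z$ with $\|Z\|_F=1$. For fixed signs $\eta_y$, the sum

$$\sum_y\eta_y\langle z,b_y\otimes q_j(y)\rangle=\sum_y\eta_y\langle Z^\top b_y,q_j(y)\rangle$$

is subgaussian with variance proxy $16N(\ln K)/(d_jQ_j)$. So it exceeds $8N(\ln K)/\sqrt{d_jQ_j}$ with probability at most $K^{-2N}$.

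Take a union bound over $j,\beta,Y,\eta$ and over $z$ in a $\frac12$-net. The failure probability is at most $L\Lambda(10/K)^N\le1/K$. Outside this event, for every $z$,

$$\frac1N\sum_{y\in Y}|\langle z,b_y\otimes q_j(y)\rangle|\le\frac{16\ln K}{\sqrt{d_jQ_j}}\|z\|.$$

Hence $N$ tasks cannot all exceed this bound. ∎

### B.3 Random Signs Expose Few Tasks

Fix at most $K$ vectors $\xi_y\in\mathbb R^n$, with $n\le d$, and give them independent uniform signs $\sigma_y$. Call an index $x$ *exposed* if some $f_x\in\mathbb R^n$ satisfies

$$|\langle f_x,\xi_x\rangle|\ge2\sqrt n,\qquad \sigma_y\langle f_x,\xi_y\rangle\ge-1\ \text{ for all but at most $d$ indices }y .$$

**Lemma 4.** *The number $X$ of exposed indices satisfies $\mathbb Ee^{X/32}\le e^{d^3}$.*

*Proof.* Define the *pattern* of $f$ at $y$ to be $+1$ if $\langle f,\xi_y\rangle>1$, to be $-1$ if $\langle f,\xi_y\rangle<-1$, and to be $0$ otherwise. It is determined by the intersection of a half-space with $\{\pm\xi_y\}$. So there are at most $(2K+1)^{n+1}\le K^{2d}$ patterns.

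Put $\ell=d^2$, so that $\ell\ge32d\ln K$. Fix a witness for each exposed index, and start with $R=\emptyset$. While some witness has at least $\ell$ nonzero pattern positions outside $R$, add the first $\ell$ of them to $R$.

Suppose this runs for at least $r$ rounds. The first $r$ patterns determine $r\ell$ distinct positions and predict the sign at each. At most $rd\le r\ell/4$ of the predictions are wrong. For a fixed sequence of patterns, Hoeffding's inequality bounds the probability of this by $e^{-r\ell/8}$. There are at most $K^{2dr}\le e^{r\ell/16}$ sequences. Since $|R|$ is a multiple of $\ell$, we get $\Pr(|R|\ge t)\le e^{-t/16}$ for all $t\ge0$. Therefore $\mathbb Ee^{|R|/32}\le2$.

When the process stops, let $X'$ be the number of exposed indices outside $R$. Join two of them if the pattern of either is nonzero at the other. This graph has average degree at most $2(\ell-1)$. By Turán's theorem it has an independent set of size $i\ge X'/(2\ell)$.

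On this set, consider the matrix with entries $\langle f_x,\xi_y\rangle/\langle f_x,\xi_x\rangle$. It has rank at most $n$, unit diagonal, and off-diagonal entries at most $1/(2\sqrt n)$ in absolute value. The trace bound gives $i^2\le n\big(i+i^2/(4n)\big)$, so $i\le4n/3$.

Hence $X\le|R|+\frac83d^3$, and $\mathbb Ee^{X/32}\le2e^{d^3/12}\le e^{d^3}$. ∎

### B.4 Every Clean Block Contains a Blocked Task

A *level-$j$ block* is a set of $M=d^4m$ tasks with a common $(j-1)$-prefix, consisting of $d^4$ *classes* of $m$ tasks. Each class has its own common $j$-prefix.

A task in the block *collides* if it shares its level-$j$ labels in two slots with a single earlier task of the block. The block is *clean* if at most $M/2$ of its tasks collide.

**Lemma 5.** *With probability at least $1-2/K$, every clean block $T$ contains a task that is blocked in $T$.*

*Proof.* Fix a level-$j$ block $T$. Condition on everything except the labels and signs of level $j$. Let $T'$ be the set of tasks in $T$ that do not collide.

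*Duplicates and cells.* Call $(y,\alpha)\in T\times[\Lambda]$ a *duplicate* if an earlier task in the class of $y$ has the same label in slot $\alpha$. Given the labels revealed before it, each pair is a duplicate with probability at most $1/\Lambda$. So the number $W$ of duplicates satisfies

$$\mathbb Ee^W\le(1+2/\Lambda)^{\Lambda M}\le e^{2M}.$$

For a slot $\alpha$ and a label $a$, define the *cell*

$$Y_{\alpha,a}=\{y\in T':a(y,\alpha)=a,\ (y,\alpha)\text{ is not a duplicate}\}.$$

The tasks in a cell have distinct $j$-prefixes. They also have distinct labels in each slot $\beta\ne\alpha$, since otherwise the later of two would collide.

Apply Lemma 4 to each cell, with vectors $\xi_y$ and signs $\sigma(y,\alpha)$. Let $X$ be the total number of exposed indices over all cells. There are $\Lambda^2m$ cells, and they use disjoint sets of signs. So, given the labels, $\mathbb Ee^{X/32}\le e^{\Lambda^2md^3}\le e^M$. Thus $\mathbb Ee^{(W+X)/32}\le e^{3M}$, and by (2),

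$$\Pr(W+X\ge c\Lambda M/8)\le e^{3M-c\Lambda M/256}\le K^{-3M}.$$

There are at most $LK^M$ blocks. With probability at least $1-2/K$, therefore, the conclusion of Lemma 3 holds and every block has

$$W+X<c\Lambda M/8. \tag{4}$$

Assume both. Suppose, for a contradiction, that $T$ is clean and all its tasks are free in $T$.

*A free task has many heavy slots.* Take $x\in T'$, and write its witness as $u=\bigoplus_\alpha u_\alpha$ in the coordinates (3). Put

$$\psi_\alpha(y)=\langle u_\alpha,v(a(y,\alpha))\otimes\xi_y\rangle .$$

Then $\sum_\alpha|\psi_\alpha(x)|\ge\sqrt{c\Lambda}$ and $\sum_\alpha\psi_\alpha(x)^2\le1$. Call $\alpha$ *heavy* if $|\psi_\alpha(x)|\ge\frac12\sqrt{c/\Lambda}$. The other slots contribute at most $\frac12\sqrt{c\Lambda}$ to the first sum. By Cauchy–Schwarz, at least $c\Lambda/4$ slots are heavy.

*A heavy slot is a duplicate or is exposed.* Let $\alpha$ be heavy, with $(x,\alpha)$ not a duplicate. Let $Y=Y_{\alpha,a(x,\alpha)}$, which contains $x$. Apply Lemma 3 with $z=u_\beta$ for each $\beta\ne\alpha$, and use $\sum_\beta\|u_\beta\|\le\sqrt\Lambda$. All but at most $d$ tasks $y\in Y$ then satisfy

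$$\sum_{\beta\ne\alpha}|\psi_\beta(y)|\le\zeta:=16\ln K\sqrt{\frac{\Lambda}{d_jQ_j}}=\frac{16\ln K}{\Lambda^{3/2}\sqrt n}.$$

For these tasks, $\langle u,g_y\rangle\ge0$ forces $\sigma(y,\alpha)\psi_\alpha(y)\ge-\zeta$.

The label in slot $\alpha$ is constant on $Y$. So there is one vector $f\in\mathbb R^n$ with $\psi_\alpha(y)/\zeta=\langle f,\xi_y\rangle$ for all $y\in Y$. By (2),

$$|\langle f,\xi_x\rangle|\ge\frac{\sqrt c\,\Lambda}{32\ln K}\sqrt n\ge2\sqrt n .$$

Thus $x$ is exposed in $Y$.

Counting heavy slots over $T'$ gives $W+X\ge(M/2)(c\Lambda/4)$, which contradicts (4). ∎

### B.5 Every Large Group Contains a Clean Block

**Lemma 6.** *With probability at least $1-1/K$, every set of $s=B^{19k}$ tasks contains a clean block.*

*Proof.* First consider one block. Reveal its labels task by task. Each task collides with conditional probability at most

$$M\Lambda^2/(\Lambda m)^2=d^4/m\le m^{-3/4}.$$

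So the block fails to be clean with probability at most $2^Mm^{-3M/8}\le m^{-M/4}$.

Now fix a set $S$ of size $s$. For each $j$, fix a maximal family of disjoint level-$j$ blocks in $S$. This choice involves no randomness. A task is *covered at level $j$* if it lies in one of these blocks.

Call a $j$-prefix *large* if at least $m$ tasks of $S$ have that prefix and are uncovered at level $j$. By maximality, each $(j-1)$-prefix has fewer than $d^4$ large extensions.

We count the tasks $x\in S$ that are covered at fewer than $16k$ levels. Describe $x$ letter by letter. Given $x_{\le j-1}$, there are three cases at level $j$.

1. The task is covered. There are at most $B$ choices for its next letter.
2. It is uncovered and $x_{\le j}$ is large. There are at most $d^4$ choices for its next letter.
3. It is uncovered and $x_{\le j}$ is not large. There are at most $Bm$ choices for the whole task, and the description stops.

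There are at most $3^L$ sequences of cases. By (2), the count is at most

$$3^L\cdot B^{16k}\cdot d^{4L}\cdot Bm\le B^{16k+1}m^2=B^{18k+1}\le s/2 .$$

At least half of $S$ is therefore covered at $16k$ or more levels. So the sizes of the chosen blocks sum to at least $8ks$.

Different chosen blocks depend on disjoint sets of labels. The probability that none is clean is thus at most $m^{-2ks}\le K^{-2s}$. A union bound over the at most $K^s$ sets $S$ finishes the proof. ∎

### B.6 Completing the Proof

Part (a) and the conclusions of Lemmas 5 and 6 hold together with probability at least $1-4/K>0$. Fix such an outcome.

Suppose some group has $s=B^{19k}$ free tasks. By Lemma 6, these tasks contain a clean block $T$. Every task of $T$ is free in $T$, which contradicts Lemma 5. Since $s\le K^\varepsilon$, part (b) follows. Lemma 1 gives the final assertion. ∎

## C Proof of Theorem 2

The proof finds a spherical cap in which no higher cap holds many tasks, and samples from it. The cap's common direction controls weights with large $\ell_1$ norm. Sampling controls the others.

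### C.1 Sampling Controls Concentrated Weights

**Lemma 7.** *Let $0<\gamma\le1/20$, let $s\ge1/\gamma$ be an integer, and let $\theta>0$. Let $p_1,\dots,p_s$ be independent, identically distributed vectors of norm at most $1$. Suppose $\Pr(|\langle u,p_1\rangle|>\theta)\le s^{-4/\gamma^2}$ for every unit $u$. Then, with probability at least $1/2$, every $w\ge0$ with $\|w\|_2=1$ and $\theta\|w\|_1\le\gamma$ satisfies*

$$\Big\|\sum_iw_ip_i\Big\|^2\ge\sum_iw_i^2\|p_i\|^2-20\gamma .$$

*Proof.* Consider a list of $\ell$ distinct indices, with weights $w_i\in\{s^{-2},2s^{-2},\dots,1\}$. Scan it with a running sum $y$, initially $0$. If $|\langle y,p_i\rangle|\le\theta\|y\|$, *accept* $i$ and add $w_ip_i$ to $y$. Otherwise *reject* $i$.

Each rejection has conditional probability at most $s^{-4/\gamma^2}$. So more than $\gamma^2\ell$ rejections occur with probability at most $2^\ell s^{-4\ell}$. There are at most $s^{3\ell}$ lists of length $\ell$, and $\sum_{\ell\ge1}(2/s)^\ell\le1/2$. Assume from now on that every list has at most a $\gamma^2$ fraction of rejections.

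Given $w$, round its entries down to multiples of $s^{-2}$ to get $w'$. Then $\|w-w'\|_1\le1/s\le\gamma$. Scan the support of $w'$ in nonincreasing order of weight. Every initial segment is itself a list, so it has at most a $\gamma^2$ fraction of rejections. By summation by parts, the rejected entries carry at most a $\gamma^2$ fraction of both $\|w'\|_1$ and $\|w'\|_2^2$.

Scan the rejected entries in the same way, and repeat. This splits $w'$ into accepted parts $w^{(0)},w^{(1)},\dots$ with

$$\|w^{(r)}\|_2\le\gamma^r,\qquad\theta\|w^{(r)}\|_1\le\gamma^{2r+1}.$$

Let $y^{(r)}=\sum_iw^{(r)}_ip_i$, and let $V_r$ be the largest norm of the running sum in scan $r$. When we expand the squared norm of a running sum, the cross terms total at most $2\theta\|w^{(r)}\|_1V_r$ in absolute value. Hence $V_r^2\le\gamma^{2r}+2\gamma^{2r+1}V_r$, which gives

$$V_r\le\gamma^r+2\gamma^{2r+1}\le\tfrac32\gamma^r.$$

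In scan $0$ the cross terms cost at most $4\gamma$. Rounding and rejection reduce $\sum_iw_i^2\|p_i\|^2$ by at most $2\gamma+\gamma^2\le3\gamma$. So

$$\|y^{(0)}\|^2\ge\sum_iw_i^2\|p_i\|^2-7\gamma .$$

Finally, $\|\sum_iw_ip_i-y^{(0)}\|\le\gamma+\sum_{r\ge1}V_r\le4\gamma$, and $\|y^{(0)}\|\le3/2$. Passing from $y^{(0)}$ to the full sum therefore costs at most a further $12\gamma$. ∎

### C.2 Finding a Suitable Cap

Suppose there is no $c$-stable group of size $s$. Let $N(t)$ be the largest number of tasks in a cap $\{g:\langle z,g\rangle\ge t\}$ with $\|z\|=1$. For tasks in such a cap and $w\ge0$,

$$\Big\|\sum_xw_xg_x\Big\|\ge t\|w\|_1\ge t\|w\|_2. \tag{5}$$

Hence $N(t)<s$ for all $t\ge\sqrt c$.

*A low cap is large.* Put $t_0=(1-c)/s\ge s^{-2}$. By (1), the graph $G_{t_0}$ has no independent set of size $s$. Greedy coloring then shows that some task $x$ has at least $K/s-1$ neighbors. They lie in the cap of height $t_0$ around $-g_x$. Since also $N(t_0)\ge1$, we get $N(t_0)\ge K/(2s)$.

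*Caps shrink slowly.* Put $H=\sqrt{1+\gamma^2/c}$. We claim that for every $t>0$,

$$N(t)\le2s^{4/\gamma^2}\max\{1,N(Ht)\}. \tag{6}$$

Suppose (6) fails. Let $A$ be the set of tasks in a largest cap of height $t$, with center $z$. Write $g_x=b_xz+p_x$, where $b_x\ge t$ and $p_x\perp z$. Set $\theta=\gamma t/\sqrt c$.

For a unit $u\perp z$, the tasks of $A$ with $\langle u,p_x\rangle>\theta$ lie in a cap around the direction of $tz+\theta u$. Its height is $\sqrt{t^2+\theta^2}=Ht$. The same holds for $-u$. So the projections $p_x$ of uniform samples from $A$ satisfy the hypothesis of Lemma 7 in $z^\perp$.

Since $|A|>2s^2$, the $s$ samples are distinct with probability greater than $3/4$. Hence some $s$ distinct tasks of $A$ satisfy the conclusion of Lemma 7.

Take a unit vector $w\ge0$ on these tasks. If $t\|w\|_1\ge\sqrt c$, then (5) gives $\|\sum_xw_xg_x\|^2\ge c$. Otherwise $\theta\|w\|_1\le\gamma$, and

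$$\Big\|\sum_xw_xg_x\Big\|^2=\Big(\sum_xw_xb_x\Big)^2+\Big\|\sum_xw_xp_x\Big\|^2\ge\sum_xw_x^2\big(b_x^2+\|p_x\|^2\big)-20\gamma=c .$$

These $s$ tasks are $c$-stable, a contradiction. This proves (6).

*Iteration.* Apply (6) $J=\lceil2\ln s/\ln H\rceil$ times, starting from $t_0$. Since $H^Jt_0\ge1$, we obtain $K/(2s)\le(2s^{4/\gamma^2})^Js$. Therefore

$$\gamma^2\ln K\le(1+5J)\ln s\le6\ln s+\frac{20\ln^2s}{\ln(1+\gamma^2/c)},$$

contrary to the hypothesis. ∎

## D Proof of Proposition 1

Take the vectors of Lemma 2 with $n=\lceil7000\ln^3K\rceil$. Suppose a $\tau$-compatible group $S$ has $\tau(|S|-1)\le1$ and $|S|\ge2n$. Let $\Gamma$ be the Gram matrix of $2n$ of its members. All off-diagonal entries are at least $-1/(2n-1)$, so their negative parts sum to at most $2n$.

Lemma 2(a) gives $\mathbf 1^\top\Gamma\mathbf 1\le64n\ln K$. Hence

$$\sum_{i\ne j}|\Gamma_{ij}|\le(64n\ln K-2n)+4n\le66n\ln K.$$

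Since $\Gamma$ has rank at most $n$, the trace bound gives $\sum_{i\ne j}\Gamma_{ij}^2\ge4n-2n=2n$. Combining these with Lemma 2(b),

$$2n\le66n\ln K\sqrt{6(\ln K)/n}.$$

This says $n\le6534\ln^3K$, a contradiction. So $|S|<2n$. ∎
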